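# The Uniform Hautus Lemma: A Kreiss Matrix Theorem for Marginal Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-strict linear matrix inequalities characterize marginal stabilizability of one linear system, but over a family of systems their solutions may have to be unbounded or discontinuous. We eliminate these unknowns. A bounded family of discrete-time pairs $(A,B)$ with $n$ states can be marginally stabilized, with pair-dependent gains and a common bound on states and inputs, if and only if $\sigma_{\min}[\,zI-A\;\;B\,]\ge(|z|-1)/\kappa$ for one $\kappa$ and all $|z|>1$. For $B=0$ this is the Kreiss matrix theorem.

We also quantify the dependence on $n$, for fixed $\kappa$ and a fixed bound $a>1$ on $\|[A\;B]\|$. Let $\tau=\kappa+\sqrt{\kappa^2-1}$. If $\kappa<3/\sqrt8$, dynamic state feedback achieves a closed-loop Kreiss constant independent of $n$. Otherwise the worst case is $n^{\tau^2/2-1}$ up to a logarithm, and the worst unavoidable transient has an exponent between $(\tau^2-\tau^{-2})/2$ and $\tau^2/2$. Applications include an exact hierarchy of linear matrix inequalities for polytopic systems with known constant parameters, a separation theorem for output feedback, and power-bounded matrix dilation.

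## I. Introduction

Elimination results replace the search for an unknown matrix by a test on the problem data, and much of controller synthesis by linear matrix inequalities (LMIs) rests on them. Meijer, Holicki, van den Eijnden, Scherer and Heemels [1] extended the best known of these results, the projection lemma, to non-strict inequalities. Their motivating application is marginal stability, and they propose the resulting LMIs for the marginal stabilization of polytopic systems. For families of systems, this gives sufficient conditions. We ask for a condition that is also necessary.

Consider
$$x_{k+1}=Ax_k+Bu_k,\qquad A\in\mathbb C^{n\times n},\quad B\in\mathbb C^{n\times m}.\tag{1}$$
For asymptotic stabilization the answer is classical.

**Lemma 1** (Hautus [2]). *Some $K$ gives $A+BK$ spectral radius less than one if and only if $[\,zI-A\;\;B\,]$ has full row rank for all $|z|\ge1$.*

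Asymptotic stability survives small perturbations. A compact family therefore admits uniform bounds as soon as each member passes this test. Marginal stabilizability cannot be checked member by member in this way.

**Example 1.** Let $A=1+\theta$ and $B=\theta^2$ with $\theta\in[0,1]$. Every member is marginally stabilizable, but $|A+BK|\le1$ forces $|K|\ge1/\theta$ for $\theta>0$.

For systems without inputs, uniformity is settled by the Kreiss matrix theorem.

**Lemma 2** ([3]–[5]). *Let $\kappa$ be the least number such that $\sigma_{\min}(zI-A)\ge(|z|-1)/\kappa$ for all $|z|>1$. Then $\kappa\le\sup_k\|A^k\|\le en\kappa$.*

The two lemmas suggest the *uniform Hautus condition*
$$\sigma_{\min}[\,zI-A\;\;B\,]\ge\frac{|z|-1}{\kappa}\qquad\text{for all }|z|>1.\tag{2}$$
For bounded families with $n$ states and pair-dependent controllers, Theorems 1 and 2 show that

- (a) condition (2) is necessary and sufficient for uniform marginal stabilization, and for uniform feasibility of the LMIs of [1];
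- (b) it yields a dimension-free closed-loop resolvent bound when $\kappa<3/\sqrt8$, and in general does not when $\kappa>3/\sqrt8$;
- (c) for large fixed $\kappa$, the factor $n$ of Lemma 2 becomes a power of $n$ with exponent $2\kappa^2-1+O(\kappa^{-2})$, and no controller avoids this growth in the worst case.

We know of no earlier sufficiency result for (2). Work on the sharpness of Lemma 2, such as [6], concerns square matrices. Apkarian and Noll [7] minimize the closed-loop Kreiss constant numerically, whereas we bound what is achievable from open-loop data. The left side of (2) is familiar from the distance to uncontrollability [8] and from rectangular pseudospectra [9]. A differently weighted Hautus test was proposed for exact observability in infinite dimensions [10] and shown to be insufficient in [11].

The difficulty is that (2) supplies a right inverse of the correct size separately at each $z$, while a controller must supply one that is holomorphic in $z$. The usual corona theorems require a lower bound that does not degenerate at the unit circle. From Treil and Wick [12] we take the idea of controlling the curvature of a family of subspaces by a Green potential. We combine it with Berndtsson's maximum principle for the $\bar\partial$-equation [13]. The new ingredient is a pair of curvature estimates for pencils: a sharp pointwise bound in terms of $\kappa$, and an integral bound in terms of $n$. The final passage to LMIs adapts Vitse's functional calculus estimate [14] and Peller's theory of trace-class Hankel operators [15]. Our extremal examples are weighted shifts, a familiar source of examples in Kreiss theory [16].

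Section II gives a polytopic system for which continuously parametrized LMIs fail. Section III states the main theorems, Section IV gives applications, and Section V concludes. The proofs are collected in the Appendix.

### A. Notation

We write $Z^{\mathsf H}$ for the conjugate transpose and $Z^+$ for the pseudoinverse of $Z$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Euclidean or spectral, Frobenius and trace norms. For a matrix with $n$ rows, $\sigma_{\min}$ is the $n$-th singular value. Blocks marked $\star$ follow from Hermitian symmetry. A *trajectory* is a sequence $\xi_k=(x_k,u_k)$, $k\ge0$, satisfying (1). Throughout, $m\ge1$, $\kappa\ge1$ and
$$\tau=\kappa+\sqrt{\kappa^2-1},\qquad E=[\,I\;\;0\,],\qquad M=[\,A\;\;B\,],\qquad F(w)=E-wM .$$
The open unit disc is $\mathbb D$. The symbol $\lesssim$ hides a positive constant that depends only on $\kappa$ and on a bound $a$ for $\|M\|$.

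## II. Motivating example

Take the marginal stability condition of [1, Proposition 1] for $A+BK$, put $Y=KX$, and add bounds on the unknowns:
$$S\succeq I,\qquad
\begin{bmatrix}S&AX+BY\\ \star&X+X^{\mathsf H}-S\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}c^2I&\begin{bmatrix}X\\Y\end{bmatrix}\\ \star&X+X^{\mathsf H}-S\end{bmatrix}\succeq0.\tag{3}$$
Any feasible $X$ is invertible, and $X+X^{\mathsf H}-S\preceq X^{\mathsf H}S^{-1}X$. With $K=YX^{-1}$, Schur complements give
$$(A+BK)S(A+BK)^{\mathsf H}\preceq S,\qquad \begin{bmatrix}I\\K\end{bmatrix}S\begin{bmatrix}I\\K\end{bmatrix}^{\mathsf H}\preceq c^2I.\tag{4}$$
Since $S\succeq I$, it follows that
$$\left\|\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^k\right\|\le c\qquad\text{for all }k\ge0.\tag{5}$$

For a parametrized system, one usually takes the unknowns to be constant, affine or polynomial in the parameter. For strict LMIs on a compact set, polynomials lose nothing [17]. For (3), even continuity is too much to ask.

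Consider the polytopic system with $\theta\in[-1,1]^2$ and
$$A(\theta)=I+\theta_2J,\qquad J=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad B(\theta)=\begin{bmatrix}\theta_1&-\theta_2\\ \theta_2&\theta_1\end{bmatrix}.\tag{6}$$
The gain $K(\theta)=-\theta_2B(\theta)^{-1}J$, with $K(0)=0$, has norm at most one and gives $A+BK=I$. So (5) holds with $c=\sqrt2$.

Now suppose that a real, marginally stabilizing gain is continuous at $0$, with value $K_0$ there. Put $H(\theta)=\theta_2J+B(\theta)K_0$. At the parameter $t\theta$, the closed-loop matrix is $I+tH(\theta)+o(t)$. Both signs of $t$ occur, so every $H(\theta)$ has purely imaginary spectrum, and hence trace zero.

If the linear map $H$ were injective, its image would be a plane in the three-dimensional space of traceless matrices. This plane would contain a nonzero symmetric matrix, which is impossible. Hence $H(\theta)=0$ for some $\theta\ne0$, and $K_0=-\theta_2B(\theta)^{-1}J$. Either $K_0=0$ and $H(0,1)=J$, or $\det H(1,0)=\det K_0<0$. Both cases produce a nonzero real eigenvalue, a contradiction.

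Thus (3) has no continuous real solution for (6). We therefore look for a test that involves no unknown functions.

## III. Main result

**Theorem 1.** *Let $\mathcal F$ be a bounded set of pairs $(A,B)$ with $n$ states. The following are equivalent.*

- *(T1.1) There is $\kappa$ such that every pair in $\mathcal F$ satisfies (2).*
- *(T1.2) There is $c$ such that, for every pair in $\mathcal F$ and every $x_0$, some trajectory from $x_0$ satisfies $\sup_k\|\xi_k\|\le c\|x_0\|$.*
- *(T1.3) There is $c$ such that every pair in $\mathcal F$ admits a gain $K$ satisfying (5).*
- *(T1.4) There is $c$ such that (3) is feasible for every pair in $\mathcal F$.*

*For real pairs, $K,S,X,Y$ can be chosen real.*

We call such a family *uniformly marginally stabilizable*. In Example 1, condition (2) at $z=1+\theta$ reads $\kappa\ge1/\theta$, so the test detects the failure.

**Example 2.** Boundedness of $\mathcal F$ is needed. For $s>0$, let
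$$A=\begin{bmatrix}0&0\\s&0\end{bmatrix},\qquad B=\begin{bmatrix}s\\0\end{bmatrix}.$$
The square of the left side of (2) is $|z|^2-s|z|+s^2\ge\frac34|z|^2$. Yet $x_0=(1,0)$ gives $\|x_1\|\ge s$ for every input.

To quantify Theorem 1, fix a pair. Let $c_{\rm ol}$ be the infimum of the constants in (T1.2), and $c_{\rm lmi}$ the infimum of those in (T1.4). By (5), $c_{\rm ol}\le c_{\rm lmi}$. No controller, even a nonlinear or time-varying one, has a worst-case peak below $c_{\rm ol}$.

We also consider the best closed-loop Kreiss constant
$$\kappa_{\rm cl}=\inf\Big\{\sup_{w\in\mathbb D}(1-|w|)\|G(w)\|\;:\;G\text{ holomorphic on }\mathbb D,\ FG=I\Big\}.\tag{7}$$
Split $G$ into its state and input rows $G_x$ and $G_u$. Then $G(w)x_0=\sum_k\xi_kw^k$ is the response under the causal linear state feedback $G_uG_x^{-1}$, which may have infinite order. For a static gain, the supremum in (7) equals
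$$\sup_{|z|>1}(|z|-1)\left\|\begin{bmatrix}I\\K\end{bmatrix}(zI-A-BK)^{-1}\right\|.$$

**Theorem 2.** *Fix $\kappa\ge1$ and $a>1$. Let $\mathcal P_n$ be the set of pairs with $n$ states and any number of inputs that satisfy (2) and $\|[A\;B]\|\le a$.*

*If $\kappa<3/\sqrt8$, then $\kappa_{\rm cl}\lesssim1$ and $c_{\rm lmi}\lesssim n$ on $\mathcal P_n$.*

*If $\kappa\ge3/\sqrt8$, then*
$$n^{\tau^2/2-1}\;\lesssim\;\sup_{\mathcal P_n}\kappa_{\rm cl}\;\lesssim\;n^{\tau^2/2-1}\log(2n),\tag{8}$$
$$n^{(\tau^2-\tau^{-2})/2}\;\lesssim\;\sup_{\mathcal P_n}c_{\rm ol}\;\le\;\sup_{\mathcal P_n}c_{\rm lmi}\;\lesssim\;n^{\tau^2/2}\log(2n).\tag{9}$$
*The lower bounds hold already for real single-input pairs with nilpotent $A$.*

The threshold $\kappa=3/\sqrt8$ corresponds to $\tau^2=2$. The exponent in (8) is exact. The two exponents in (9) differ by $\tau^{-2}/2$, which is at most $1/4$ and tends to zero as $\kappa$ grows. For $\kappa=2$ they are $6.928\ldots$ and $6.964\ldots$, whereas Lemma 2 has exponent one.

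**Remark 1.** The controller depends on the pair, as in gain scheduling on a known constant parameter. We make no claim about a single gain for the whole family or about time-varying parameters.

## IV. Applications

### A. Polytopic marginal stabilization revisited

Let $\mathcal Q=\{\theta:\ell_1(\theta)\ge0,\dots,\ell_q(\theta)\ge0\}$ be a polytope with nonempty interior. Let $A(\theta)$ and $B(\theta)$ be real polynomial matrices. With $w=w_1+iw_2$, define
$$\ell_0=1-w_1^2-w_2^2,\qquad \widetilde F=\begin{bmatrix}\operatorname{Re}F&-\operatorname{Im}F\\ \operatorname{Im}F&\operatorname{Re}F\end{bmatrix},\qquad \mathcal D=\mathcal Q\times\overline{\mathbb D}.$$
A polynomial matrix is a *sum of squares* if it equals $RR^\top$ for a real polynomial matrix $R$.

**Proposition 1.** *The family $(A(\theta),B(\theta))$, $\theta\in\mathcal Q$, is uniformly marginally stabilizable if and only if the following holds for some integer $N\ge1$. There are a scalar sum of squares $s$ and matrix sums of squares $S_{\mathcal I}$ in $(\theta,w_1,w_2)$, all of degree at most $2N$, such that*
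$$s\,\big(N\widetilde F\widetilde F^\top-\ell_0^2I\big)=\sum_{\mathcal I\subset\{0,\dots,q\}}S_{\mathcal I}\prod_{i\in\mathcal I}\ell_i,\qquad\int_{\mathcal D}s=1.\tag{10}$$

For each $N$, (10) is a finite LMI feasibility problem. No stability margin is assumed. In particular, some finite level certifies the system (6).

### B. Output feedback and separation

Consider the plant
$$x_{k+1}=Ax_k+Bu_k+d_k,\qquad y_k=Cx_k+e_k,$$
and the observer-based controller
$$\hat x_{k+1}=A\hat x_k+Bu_k+L(C\hat x_k-y_k),\qquad u_k=K\hat x_k,\qquad \hat x_0=0.\tag{11}$$
Marginally stabilizing gains cannot be combined freely. For $A=0$ and $B=C=K=L=1$, both $A+BK$ and $A+LC$ equal one, and the closed loop is a nontrivial Jordan block. The existence conditions nevertheless separate.

**Proposition 2.** *For a bounded set of triples $(A,B,C)$ with $n$ states, the following are equivalent.*

- *(P2.1) All pairs $(A,B)$ and $(A^{\mathsf H},C^{\mathsf H})$ satisfy (2) with a common $\kappa$.*
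- *(P2.2) There is $c$ such that each plant admits a causal, possibly nonlinear, controller $y\mapsto u$ with*
$$\sup_k\|(x_k,u_k)\|\le c\Big(\|x_0\|+\sum_k\|(d_k,e_k)\|\Big)\quad\text{for all }x_0,d,e.$$
- *(P2.3) Each plant admits a controller (11) such that $K$, $L$ and all powers of the closed-loop matrix are bounded uniformly over the set.*

### C. Continuous time

In continuous time, the family need not be bounded.

**Corollary 1.** *For any set of pairs with $n$ states, the following are equivalent.*

- *There is $\kappa$ such that all pairs satisfy $\sigma_{\min}[\,sI-A\;\;B\,]\ge\operatorname{Re}s/\kappa$ for $\operatorname{Re}s>0$.*
- *There is $c$ such that each pair admits $K$ with $\big\|\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]e^{(A+BK)t}\big\|\le c$ for all $t\ge0$.*

### D. Matrix dilations

The dilation theorem of [18], rederived in [1], completes a partial matrix without increasing its norm. For one prescribed block row, we obtain a counterpart for power boundedness.

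**Corollary 2.** *The members of a bounded set of block rows $[A\;B]$, with $A$ of size $n$, can be completed to square matrices $T=\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ with uniformly bounded powers if and only if they satisfy (2) with a common $\kappa$.*

Every completion has $\sup_k\|T^k\|\ge c_{\rm ol}$. The loss in (9) is therefore unavoidable here as well.

## V. Conclusions

One singular value inequality characterizes uniform marginal stabilizability of bounded families of fixed order. It eliminates all matrix unknowns from the non-strict synthesis LMIs, and it leads to exact tests for scheduled state and output feedback. We determined the threshold and the exponent for the growth of the best closed-loop Kreiss constant.

Three quantitative questions remain open. We have not closed the gap $\tau^{-2}/2$ in (9), we do not know whether the logarithm in (8) is needed, and we do not claim that $c_{\rm lmi}\lesssim n$ is sharp below the threshold.

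## Appendix

### A. Preliminaries

On $\mathbb D$, write $r=|w|$ and $\delta=1-r^2$. Let $\mu$ be area measure divided by $\pi$. Let $\partial,\bar\partial$ be the Wirtinger derivatives and $\Delta=\partial\bar\partial$. With $w=1/z$, condition (2) becomes
$$\sigma_{\min}F(w)\ge(1-r)/\kappa\qquad(w\in\mathbb D).\tag{12}$$

In Lemmas 3–5 we assume (12) and $\|M\|\le a$. Then $F^+=F^{\mathsf H}(FF^{\mathsf H})^{-1}$ is smooth on $\mathbb D$ and $\|F^+\|\le2\kappa/\delta$. Define
$$\Pi=I-F^+F,\qquad\Sigma=F^+M\Pi,\qquad\omega=\|\Sigma\|^2 .$$
Here $\Pi$ is the orthogonal projection onto $\ker F$, and $\omega$ measures how fast this kernel turns. Differentiation gives
$$\bar\partial F^+=-\Pi M^{\mathsf H}(FF^{\mathsf H})^{-1}=-\Sigma^{\mathsf H}F^+.\tag{13}$$

**Lemma 3.** *With $c_0=3\tau^2+4a^2\kappa^2$,*
$$\int_{\mathbb D}\omega\,d\mu\le n\qquad\text{and}\qquad\omega\le\frac{\tau^2}{\delta^2}+\frac{c_0}{\delta}.$$

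*Proof.* We have $\partial\log\det FF^{\mathsf H}=-\operatorname{tr}(MF^+)$. By (13),
$$\Delta\log\det FF^{\mathsf H}=\|\Sigma\|_F^2\ge\omega .$$
By the Cauchy–Binet formula, $\det FF^{\mathsf H}$ is a sum of squared moduli of polynomials of degree at most $n$. Its logarithm is subharmonic on $\mathbb C$ and at most $n\log r^2+O(1)$ at infinity. Jensen's formula gives the integral bound.

For the pointwise bound, note that $\Sigma^{\mathsf H}$ vanishes on $\ker F$ and maps $F^{\mathsf H}y$ to $\Pi M^{\mathsf H}y$. Hence
$$\sqrt\omega=\max_{\|y\|=1}\frac{\|\Pi M^{\mathsf H}y\|}{\|F^{\mathsf H}y\|}.$$
Fix a unit vector $y$. Write $M^{\mathsf H}y=\bar\lambda E^{\mathsf H}y+pe$, where $p\ge0$ and $e$ is a unit vector orthogonal to $E^{\mathsf H}y$. For $w=1/z\neq0$,
$$F^{\mathsf H}y=(1-\bar w\bar\lambda)E^{\mathsf H}y-\bar wpe,\qquad\|F^{\mathsf H}y\|^2=r^2\big(|z-\lambda|^2+p^2\big).$$
The coordinates of $F^{\mathsf H}y$ and $M^{\mathsf H}y$ in the orthonormal pair $E^{\mathsf H}y,e$ have determinant $p$. So the distance from $M^{\mathsf H}y$ to the complex line through $F^{\mathsf H}y$ is $p/\|F^{\mathsf H}y\|$. Since $\Pi$ annihilates this line,
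$$\frac{\|\Pi M^{\mathsf H}y\|}{\|F^{\mathsf H}y\|}\le\frac{p}{r^2(|z-\lambda|^2+p^2)}.\tag{14}$$

We may assume $p>0$. Put $b=|\lambda|-1$ and $d=\sqrt{b^2+p^2}$. We claim that $d+b\le\tau p$. If $b\le0$, then $d+b\le p$. If $b>0$, apply (2) at $z=(1+s)\lambda/|\lambda|$ with $s=d^2/b$. This gives
$$s^2/\kappa^2\le(s-b)^2+p^2=s^2p^2/d^2 .$$
Hence $d\le\kappa p$ and $b\le\sqrt{\kappa^2-1}\,p$, which proves the claim.

For arbitrary $|z|=1+s>1$, the claim and $(d-b)(d+b)=p^2$ yield
$$|z-\lambda|^2+p^2\ge s^2-2sb+d^2\ge2s(d-b)\ge2sp/\tau .$$
With (14), this gives $\sqrt\omega\le\tau/(2r(1-r))$. For $r\ge1/2$ the right side is at most $\tau(1+\delta)/\delta$, so $\omega\le\tau^2/\delta^2+3\tau^2/\delta$. For $r\le1/2$, we have $\sqrt\omega\le a\|F^+\|\le2a\kappa$ by (12). ∎

In the next two lemmas, $t\in[\frac12,1)$ satisfies $2t\le\tau^2$, and
$$\Lambda=(n+1)^{\tau^2/2-t}.$$
The implied constants do not depend on $t$.

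**Lemma 4.** *There is a smooth function $h>0$ on $\mathbb D$ with*
$$\delta^{2t}\le h\lesssim\Lambda^2\delta^{2t}\qquad\text{and}\qquad\omega\le-\Delta\log h\lesssim\delta^{-2}.$$

*Proof.* Let $b_\zeta(w)=(w-\zeta)/(1-\bar\zeta w)$. The Green potential
$$\mathcal G[f](\zeta)=\int_{\mathbb D}f\,\log|b_\zeta|^{-2}\,d\mu$$
satisfies $\Delta\mathcal G[f]=-f$. Put $\nu=\tau^2-2t$ and $\omega_1=\min\{\omega,\nu/\delta^2\}$.

For $s_0=n/(n+1)$ we have $\log|b_\zeta|^{-2}\le\log(1/s_0)+\log^+(s_0/|b_\zeta|^2)$. Use Lemma 3 on the first term and the Möbius invariance of $\delta^{-2}d\mu$ on the second:
$$\mathcal G[\omega_1]\le n\log\frac1{s_0}+\nu\int_0^{s_0}\frac{\log(s_0/s)}{(1-s)^2}\,ds
=n\log\frac1{s_0}+\nu\log\frac1{1-s_0}\le1+\nu\log(n+1).$$
Also, $\mathcal G[1/\delta]=\sum_{k\ge1}(1-r^{2k})/k^2\le\pi^2/6$.

Choose a smooth $\omega_2$ between the continuous functions $\omega_1+c_0/\delta$ and $\omega_1+(c_0+1)/\delta$. Set $h=\delta^{2t}\exp\mathcal G[\omega_2]$. The bounds on $h$ follow from the two potential estimates. Finally, $-\Delta\log h=2t/\delta^2+\omega_2$. This is $\lesssim\delta^{-2}$, and it is at least $\omega$ by Lemma 3. ∎

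**Lemma 5.** *There is a holomorphic $G$ on $\mathbb D$ with $FG=I$ and $(1-r)\|G\|\lesssim\Lambda/(1-t)$.*

*Proof.* We correct $F^+$ by a function with values in $\ker F$.

**Step 1: a differential inequality.** Call a smooth vector function $v$ a *section* if $Fv=0$. For sections, put
$$\langle u,v\rangle=h\,v^{\mathsf H}u,\qquad|v|_h^2=\langle v,v\rangle,\qquad\nabla v=h^{-1}\Pi\,\partial(hv).$$
Both $\nabla v$ and $\bar\partial v$ are sections, and
$$\partial\langle u,v\rangle=\langle\nabla u,v\rangle+\langle u,\bar\partial v\rangle,\qquad
\bar\partial\langle u,v\rangle=\langle\bar\partial u,v\rangle+\langle u,\nabla v\rangle.\tag{15}$$
Differentiating $Fv=0$ gives $F\partial v=Mv$. Therefore $\nabla v=\partial v+(\partial\log h)v-F^+Mv$, and (13) yields
$$\nabla\bar\partial v-\bar\partial\nabla v=\big((-\Delta\log h)I-\Sigma^{\mathsf H}\Sigma\big)v .$$
The matrix on the right is positive semidefinite by Lemma 4.

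Suppose that $\bar\partial\nabla v=f$. By (15),
$$\Delta|v|_h^2\ge2\operatorname{Re}\langle f,v\rangle+|\nabla v|_h^2+|\bar\partial v|_h^2,\qquad
\big|\partial|v|_h^2\big|^2\le2|v|_h^2\big(|\nabla v|_h^2+|\bar\partial v|_h^2\big).$$
For $V=(|v|_h^2+\varepsilon)^{1/2}$ with $\varepsilon>0$, it follows that
$$\Delta V=\frac{\Delta|v|_h^2}{2V}-\frac{\big|\partial|v|_h^2\big|^2}{4V^3}\ge-|f|_h.\tag{16}$$

**Step 2: a Dirichlet problem.** Fix $\rho<1$ and $x\in\mathbb C^n$. By (13), $f=(\bar\partial F^+)x$ is a section. We seek a section $v$ with
$$\bar\partial\nabla v=f\quad(r<\rho),\qquad v=0\quad(r=\rho).$$
In a smooth orthonormal frame of $\ker F$ over the closed disc, the operator is $\Delta$ plus lower-order terms with smooth coefficients. The problem is therefore Fredholm of index zero. For $f=0$, inequality (16) and the maximum principle force $v=0$. Hence there is a unique smooth solution, and it is linear in $x$.

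Let $\|x\|=1$ and $\Lambda_1=\Lambda/(1-t)$. Equation (13) and Lemmas 3 and 4 give $|f|_h\lesssim\Lambda\delta^{t-2}$. On the other hand,
$$-\Delta\delta^t=t(1-tr^2)\delta^{t-2}\ge\tfrac12(1-t)\delta^{t-2}.$$
By (16), $V$ minus a suitable multiple of $\Lambda_1\delta^t$ is subharmonic. It is at most $\sqrt\varepsilon$ on $r=\rho$. Letting $\varepsilon\to0$, we obtain
$$|v|_h\lesssim\Lambda_1\delta^t,\tag{17}$$
uniformly in $\rho$.

**Step 3: the right inverse.** The function $g=F^+x-\nabla v$ is holomorphic for $r<\rho$ and satisfies $Fg=x$. Fix $w_0$ and put $s=(1-|w_0|)/4$. Let $\mathcal B$ and $2\mathcal B$ be the discs about $w_0$ of radii $s$ and $2s$, and suppose that $2\mathcal B$ lies in $\{r<\rho\}$. On $2\mathcal B$ we have $2s\le\delta\le12s$.

Take a smooth cutoff $0\le\chi\le1$ supported in $2\mathcal B$, equal to one on $\mathcal B$, with $|\bar\partial\chi|\lesssim1/s$. The integral of $\bar\partial(\chi^2\langle\nabla v,v\rangle)$ vanishes. By (15), Young's inequality and (17),
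$$\int\chi^2|\nabla v|_h^2\,d\mu\le2\int\chi^2|f|_h|v|_h\,d\mu+4\int|\bar\partial\chi|^2|v|_h^2\,d\mu\lesssim\Lambda_1^2s^{2t}.$$
Also, $|F^+x|_h\lesssim\Lambda s^{t-1}$ on $\mathcal B$. Hence $\int_{\mathcal B}h\|g\|^2d\mu\lesssim\Lambda_1^2s^{2t}$.

By Lemma 4, there is $c_1\lesssim1$ such that $h\|g\|^2\exp(c_1|w-w_0|^2/s^2)$ has a subharmonic logarithm on $\mathcal B$. The mean value inequality gives
$$h(w_0)\|g(w_0)\|^2\lesssim\Lambda_1^2s^{2t-2}.$$
Since $h(w_0)\ge s^{2t}$, we conclude that $\|g(w_0)\|\lesssim\Lambda_1/s$.

As $g$ is linear in $x$, it defines a holomorphic right inverse $G_\rho$ with this bound. Montel's theorem provides a limit $G$ along a sequence $\rho\to1$. ∎

**Lemma 6.** *Let $G$ be holomorphic on $\mathbb D$ with $FG=I$ and $(1-r)\|G\|\le\gamma$. Then (3) is feasible with $c=\frac{16}{\pi}(n+1)\gamma$. For a real pair there is a real solution.*

*Proof.* We show that, for each $\rho\in(0,1)$, some $W$ satisfies
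$$0\preceq W\preceq c^2I,\qquad EWE^{\mathsf H}\succeq I,\qquad\rho^2MWM^{\mathsf H}\preceq EWE^{\mathsf H}.\tag{18}$$
Compactness then gives a solution for $\rho=1$, which for real data can be replaced by its real part. Let $\left[\begin{smallmatrix}S\\Y\end{smallmatrix}\right]$ be its first block column. Since $W\succeq\left[\begin{smallmatrix}S\\Y\end{smallmatrix}\right]S^{-1}\left[\begin{smallmatrix}S\\Y\end{smallmatrix}\right]^{\mathsf H}$, Schur complements give (3) with $X=S$.

**Step 1: duality.** Suppose that (18) is infeasible. Consider the triples
$$\big(EWE^{\mathsf H}-I-D_0,\;\;EWE^{\mathsf H}-\rho^2MWM^{\mathsf H}-D_1,\;\;c^2I-W-D_2\big),\qquad W,D_i\succeq0.$$
They form a convex set that omits zero. It is closed because the last component bounds $W$. Strict separation gives $Z_0,Z_1,Z_2\succeq0$ with
$$E^{\mathsf H}(Z_0+Z_1)E\preceq\rho^2M^{\mathsf H}Z_1M+Z_2,\qquad\operatorname{tr}Z_0>c^2\operatorname{tr}Z_2.\tag{19}$$
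Put $R_i=Z_i^{1/2}$. By the first inequality, there is a contraction $T$ with $\|T_{11}\|\le\rho$ such that
$$\begin{bmatrix}R_1E\\R_0E\end{bmatrix}=\begin{bmatrix}T_{11}&T_{12}\\T_{21}&T_{22}\end{bmatrix}\begin{bmatrix}R_1M\\R_2\end{bmatrix}.$$

Write $G=\sum_kG_kw^k$. Then $EG_0=I$ and $EG_{k+1}=MG_k$, and Cauchy's estimate gives $\|G_k\|=O(k+1)$. Multiply the last display by $G_k$ and iterate its first row. This yields
$$R_0=\sum_{k\ge0}\Theta_kR_2G_k,\qquad\Theta_0=T_{22},\quad\Theta_k=T_{21}T_{11}^{k-1}T_{12}\ \ (k\ge1).\tag{20}$$
Because $T$ is a contraction, $\sum_k\Theta_kw^k$ has norm at most one on the unit circle.

**Step 2: a Hankel estimate.** Let $\Phi_k=R_0\Theta_kR_2$ and $\mathcal H=(\Phi_{i+j})_{i,j\ge0}$. By Parseval's identity, the first block row of $\mathcal H$ has trace norm at most $\|R_0\|_F\|R_2\|_F$. The remaining rows form an operator of rank at most $n$ and norm at most $\|R_0\|\|R_2\|$. Thus
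$$\|\mathcal H\|_1\le(n+1)\|R_0\|_F\|R_2\|_F .$$

Expand $(1-w)^{-3/2}=\sum_i\alpha_iw^i$. Then $\sum_{i+j=k}\alpha_i\alpha_j=(k+1)(k+2)/2$. Moreover $\alpha_i=\Gamma(i+\frac32)/(\Gamma(\frac32)\,i!)$, so log-convexity of $\Gamma$ gives $\alpha_i^2\le\frac4\pi(i+1)$.

Take a singular value decomposition $\mathcal H=\sum_l\sigma_lp_lq_l^{\mathsf H}$, and denote the blocks of $p_l,q_l$ by $p_{l,i},q_{l,j}$. Then
$$\Psi(w):=\sum_k\frac{(k+1)(k+2)}2\Phi_kw^k=\sum_l\sigma_l\Big(\sum_i\alpha_ip_{l,i}w^i\Big)\Big(\sum_j\alpha_jq_{l,j}^{\mathsf H}w^j\Big).$$
Since $\int r^{2i}d\mu=1/(i+1)$, each bracket has squared $L^2(\mu)$-norm at most $4/\pi$. Hence $\int\|\Psi\|_1d\mu\le\frac4\pi\|\mathcal H\|_1$.

Finally, $\int r^{2k}\delta\,d\mu=1/((k+1)(k+2))$ and $\delta\|G\|\le2\gamma$. By (20),
$$\|R_0\|_F^2=\sum_k\operatorname{tr}(\Phi_kG_k)=2\int\operatorname{tr}\big(\Psi(\bar w)G(w)\big)\,\delta\,d\mu\le\frac{16}\pi\gamma\|\mathcal H\|_1\le c\|R_0\|_F\|R_2\|_F .$$
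This contradicts (19). ∎

### B. Proof of Theorem 1

Lemma 5 with $t=1/2$, followed by Lemma 6, gives (T1.1) ⇒ (T1.4) and the statement about real pairs. Section II shows (T1.4) ⇒ (T1.3), and (T1.3) ⇒ (T1.2) is immediate.

Assume (T1.2). For each $x_0$, the series $g(w)=\sum_k\xi_kw^k$ satisfies $Fg=x_0$ and $\|g\|\le c\|x_0\|/(1-r)$. Hence (12) holds with $\kappa=c$. ∎

### C. Proof of Theorem 2

**Upper bounds.** If $\tau^2<2$, take $t=\tau^2/2$ in Lemma 5. Then $\Lambda=1$ and $\kappa_{\rm cl}\lesssim1$. If $\tau^2\ge2$, take $t=1-1/(2+\log n)$. Then $\Lambda/(1-t)\lesssim n^{\tau^2/2-1}\log(2n)$. In both cases, Lemma 6 gives the bound on $c_{\rm lmi}$.

**Lower bounds: the example.** Since $\kappa_{\rm cl},c_{\rm ol}\ge1$, it suffices to treat large $n$. Put
$$\alpha=\tau^2-1,\qquad\beta=1-\tau^{-2},\qquad N=\lfloor n/(\tau+2)\rfloor,$$
and fix an integer $k_0\ge\max\{1,\alpha/(a^2-1)\}$. Consider the delay line
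$$x^{(j)}_{k+1}=m_jx_k^{(j-1)}\quad(j=1,\dots,n),\qquad x^{(0)}=u .$$
The weights are positive, and their squares are listed in three consecutive groups:

1. $1+\alpha/k$ for $k=k_0,\dots,N-1$;
2. the value $1$, repeated $L+1$ times;
3. $1+\beta/k$ for $k=N-1,\dots,k_0$.

Here $L=n-1-2(N-k_0)\ge\tau N$. The matrix $A$ is nilpotent, and $\|M\|=\max_jm_j\le a$.

**Lower bounds: verification of (12).** The matrix $FF^{\mathsf H}$ is tridiagonal. Its diagonal entries are $1+r^2m_j^2$, and its $(j,j+1)$ entry has modulus $rm_{j+1}$. The case $r=0$ is trivial. For $0<r<1$, choose $s>0$ such that $r^2=s^2/d$, where $d=1+2\kappa s+s^2$. Put
$$p=\frac{\tau s}{1+\tau s},\qquad q=\frac s{\tau+s}.$$
Using $\tau+\tau^{-1}=2\kappa$, we obtain
$$pq=r^2,\qquad(1-p)(1-q)=1/d,\qquad\tau^2q-p=\alpha r^2.\tag{21}$$

We construct $P_j,Q_j\ge0$ with
$$P_j+Q_j=p+q+r^2(m_j^2-1),\qquad Q_jP_{j+1}\ge r^2m_{j+1}^2.\tag{22}$$
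Let $\eta=1-q/p\in[0,1)$ and $v_i=\eta N(1-\eta)^i$ for $i=0,\dots,L$. In the three groups, take $(P_j,Q_j)$ to be, respectively,
$$\Big(p\big(1-\tfrac1k\big),\ q\big(1+\tfrac{\tau^2}k\big)\Big),\qquad
\Big(\frac{pv_i+q}{1+v_i},\ \frac{qv_i+p}{1+v_i}\Big),\qquad
\Big(q\big(1+\tfrac1k\big),\ p\big(1-\tfrac1{\tau^2k}\big)\Big).$$
The sums in (22) follow from (21). Within each group, direct multiplication shows that the product condition holds with equality.

It remains to check the two junctions. The first $P$ of the middle group is
$$p\Big(1-\frac\eta{1+\eta N}\Big)\ge p\Big(1-\frac1N\Big),$$
so the product at the first junction is at least $r^2(1+\alpha/N)\ge r^2$. The last $Q$ of the middle group is at least
$$p(1-\eta v_L)\ge p\big(1-\eta^2Ne^{-\eta\tau N}\big)\ge p\Big(1-\frac1{\tau^2N}\Big),$$
because $x^2e^{-x}\le1$ for $x\ge0$. So the product at the second junction is at least $r^2(1+\beta/(N-1))$. This proves (22).

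By (22), $2rm_{j+1}|y_jy_{j+1}|\le Q_j|y_j|^2+P_{j+1}|y_{j+1}|^2$ for every $y\in\mathbb C^n$. Consequently,
$$FF^{\mathsf H}\succeq(1+r^2-p-q)I=I/d .$$
Since $(1-r)\sqrt d=\sqrt d-s\le\kappa$, condition (12) holds.

**Lower bounds: growth.** Let $\pi_j=m_2\cdots m_j$, with $\pi_1=1$. Then $\pi_j^2\gtrsim N^\alpha$ in the middle group, and $\pi_n^2\gtrsim N^{\alpha+\beta}$. Starting from the first unit vector $e_1$, every input gives $x^{(n)}_{n-1}=\pi_n$. This proves the lower bound in (9).

Now let $G$ be any holomorphic right inverse of $F$. The state components of $Ge_1$ satisfy $g_1(0)=1$ and $g_j=\pi_jw^{j-1}g_1$. By the maximum principle, $|g_1|\ge1$ at some point with $r=1-1/n$. There $r^{j-1}\ge1/e$ for all $j\le n$. Summing over the middle group gives
$$(1-r)\|G\|\gtrsim n^{-1}N^{(\alpha+1)/2}\gtrsim n^{\tau^2/2-1},$$
which is the lower bound in (8). ∎

### D. Proof of Proposition 1

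Since $1-r\le\ell_0\le2(1-r)$, Theorem 1 shows that the family is uniformly marginally stabilizable exactly when
$$H_N:=N\widetilde F\widetilde F^\top-\ell_0^2I\succeq0\quad\text{on }\mathcal D$$
for some $N$.

**Sufficiency.** In (10), $s$ is nonzero and hence positive on a dense subset of $\mathcal D$. Therefore $H_N\succeq0$ on $\mathcal D$.

**Necessity.** Suppose that $H_{N_0}\succeq0$ on $\mathcal D$. Diagonalize it by congruence over the field of real rational functions: $H_{N_0}=\sum_jd_jv_jv_j^\top$. After rescaling the $v_j$, the $d_j$ are polynomials. They are nonnegative on a dense subset of $\mathcal D$, and hence on $\mathcal D$.

By the Positivstellensatz [19], a polynomial that is nonnegative on $\mathcal D$ has the form $\sum_{\mathcal I}\sigma_{\mathcal I}\prod_{i\in\mathcal I}\ell_i$, where the $\sigma_{\mathcal I}$ are sums of squares of rational functions. Apply this to each $d_j$, multiply by the square $s$ of a common denominator, and normalize. This gives (10) with $N_0$ in place of $N$, apart from the degree bound.

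For $N\ge N_0$, add $(N-N_0)s\widetilde F\widetilde F^\top$ to $S_\emptyset$. The degrees stay bounded as $N$ grows, so (10) is feasible for large $N$. ∎

### E. Proof of Proposition 2

**(P2.3) ⇒ (P2.2).** This follows by superposition.

**(P2.2) ⇒ (P2.1).** Taking $d=e=0$ gives (T1.2), so the pairs $(A,B)$ satisfy (2). Taking $x_0=0$ as well shows that the controller maps zero to zero.

Fix $x$ and $|z|>1$. Take $x_0=x$, and let $d_k=z^k(zI-A)x$ and $e_k=-z^kCx$ for $k<N$, with both zero afterwards. By causality and induction, $y_k=0$ and $u_k=0$ for $k<N$, and $x_N=z^Nx$. Divide the assumed bound by $|z|^N$ and let $N\to\infty$:
$$(|z|-1)\|x\|\le c\left\|\begin{bmatrix}zI-A\\C\end{bmatrix}x\right\|.$$
This is (2) for $(A^{\mathsf H},C^{\mathsf H})$.

**(P2.1) ⇒ (P2.3).** By Theorem 1, the pairs $(A,B)$ satisfy (T1.2) with some $c$. Let $a$ bound $\|B\|$. We first find $K$ such that $u_k=Kx_k+v_k$ in (1) gives
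$$\sup_k\|\xi_k\|\le c'\big(\|x_0\|+\sup_k\|v_k\|\big),\tag{23}$$
with $c'$ depending only on $n$, $c$ and $a$.

Replace $(A,B)$ by $(\rho A,\rho B)$ with $\rho\in(0,1)$. The trajectories $\rho^k\xi_k$ show that the new pair is stabilizable and satisfies (T1.2) with the same $c$. Let $P$ and $K$ be its stabilizing Riccati solution and optimal gain for the cost $\sum_k\|\xi_k\|^2$. Put $\Omega=(I+\rho^2B^{\mathsf H}PB)^{1/2}$. Completion of squares gives
$$\|\xi\|_{\ell^2}^2=x_0^{\mathsf H}Px_0+\|\Omega v\|_{\ell^2}^2\qquad(v\in\ell^2).$$
Write $\xi=\xi^0+\mathcal N\Omega v$, where $\xi^0$ is the response to $x_0$ and $\mathcal N$ is a stable causal convolution of order at most $n$. The identity above says that $\mathcal N^*\mathcal N=I$ and $\mathcal N^*\xi^0=0$.

The Hankel operator of $\mathcal N$ has rank at most $n$ and norm at most one. Summing over its block diagonal and first block superdiagonal shows, as in [20], that the impulse response satisfies $\sum_k\|N_k\|\le2n+1$. So $\mathcal N$ and $\mathcal N^*$ act on $\ell^\infty$ with norm at most $2n+1$, and $\mathcal N^*\mathcal N=I$ holds there too. Every bounded trajectory thus satisfies
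$$\Omega v=\mathcal N^*\xi,\qquad\xi^0=\xi-\mathcal N\mathcal N^*\xi .$$

Choosing $\xi$ from (T1.2) gives
$$\sup_k\|\xi_k^0\|\le\big(1+(2n+1)^2\big)c\|x_0\|,$$
which also bounds $K$. Choosing instead $x_0=0$, any $u_0$, and a continuation from (T1.2) gives $\|\Omega\|\le(2n+1)(1+ca)$. This proves (23) for the scaled pair, uniformly in $\rho$. A limit point of the gains as $\rho\to1$ satisfies (23) for $(A,B)$.

Theorem 1, applied to $(A^{\mathsf H},C^{\mathsf H})$, gives bounded gains $L$ with uniformly bounded powers of $A+LC$. For $d=e=0$ and any initial closed-loop state, the error $\varepsilon=\hat x-x$ obeys $\varepsilon_{k+1}=(A+LC)\varepsilon_k$, and $u=Kx+K\varepsilon$. Now (23) bounds all closed-loop powers. ∎

### F. Proof of Corollary 1

The second statement implies the first by the Laplace transform, as in the proof of Theorem 1.

For the converse, fix a pair. For $h>0$, put $A_h=I+h(A-\sqrt h\,I)$ and $B_h=hB$. If $z=1+hs$ and $|z|>1$, then
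$$[\,zI-A_h\;\;B_h\,]=h\,[\,(s+\sqrt h)I-A\;\;B\,].$$

If $|s|^2\le2/\sqrt h$, then
$$0<|z|-1\le\tfrac12(|z|^2-1)\le h(\operatorname{Re}s+\sqrt h),$$
so (2) holds at $z$ with constant $\kappa$. Otherwise $|s|$ is large when $h$ is small, and the singular value is at least $h|s|/2\ge(|z|-1)/2$.

For small $h$, Theorem 2 therefore applies with $\max\{\kappa,2\}$ and $a=2$. It gives $S_h\succeq I$ and $K_h$ satisfying (4) for $(A_h,B_h)$, with $c$ depending only on $n$ and $\kappa$. Expanding the first inequality in (4) yields
$$Z_hS_h+S_hZ_h^{\mathsf H}\preceq0,\qquad Z_h=A+BK_h-\sqrt h\,I.$$
Let $(S,K)$ be a limit point as $h\to0$, and put $Z=A+BK$. Then $e^{Zt}Se^{Z^{\mathsf H}t}\preceq S$ for $t\ge0$. Together with $S\succeq I$ and the second inequality in (4), this gives the required bound. ∎

### G. Proof of Corollary 2

For any completion $T$, the sequence $\xi_k=T^k(x_0,0)$ is a trajectory. Uniformly bounded powers therefore imply (T1.2), and hence (2).

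Conversely, take $K$ from (T1.3) and put $T=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]M$. For $k\ge1$,
$$T^k=\begin{bmatrix}I\\K\end{bmatrix}(A+BK)^{k-1}M,$$
which has norm at most $c\|M\|$. ∎
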